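# A Short Proof of the Convergence Criterion for Win-Stay Lose-probabilistic-Shift in Boolean Games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Boolean Games, Pure Nash Equilibria, Decentralized Learning, Maximum Principle.

**Abstract:** Win-Stay Lose-probabilistic-Shift is a decentralized algorithm with a sample size $k$ and a shift parameter $\alpha$. For Boolean games with non-trivial goals and $\frac{k-1}{k}<\alpha<1$, De Clercq et al. showed that it converges exactly when all goals can be satisfied together, and that it then ends in a Pareto optimal pure Nash equilibrium. We give a short, self-contained proof, which examines one flip of one variable in one extremal strategy profile. It needs neither a path to a solution nor the theory of absorbing Markov chains. The original statement also admits $\alpha=1$, but we show that it is false there. The interval above is exactly the range in which the result holds for all such games.

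## 1 INTRODUCTION

In a Boolean game or BG, every agent controls some propositional variables and wants a certain formula to be true (Harrenstein et al., 2001; Bonzon et al., 2006). A small example shows both the setting and the idea of this paper.

**Example 1**
Three colleagues each decide whether to come to the office, by setting $a$, $b$ and $c$ respectively. Their goals are $\varphi_1=b\vee c$, $\varphi_2=a\leftrightarrow c$ and $\varphi_3=a\wedge\neg b$. All three are satisfied exactly when the first and third come and the second does not.

Suppose that nobody comes, and that the third colleague reacts to the dissatisfaction of the first by flipping $c$. This repairs $\varphi_1$ and breaks $\varphi_2$, so the number of satisfied agents has not grown. Nevertheless, the outcome is one flip closer to the solution.

De Clercq et al. (2014) let agents react to each other in this way, using the algorithm Win-Stay Lose-probabilistic-Shift or WSLpS (Mihaylov, 2012). An agent polls at most $k$ agents and shifts with a probability governed by a parameter $\alpha$. Their main result (Proposition 3.3) states that, for non-trivial goals and $\alpha>\frac{k-1}{k}$, WSLpS converges iff the goals are jointly satisfiable, and that it then ends in a Pareto optimal pure Nash equilibrium. Their proof inductively builds a sequence of simultaneous moves towards a solution, maintains an invariant along it, and then applies the absorption theorem for finite Markov chains.

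We replace these three steps by one extremal choice. Among the profiles from which the algorithm is most likely to fail, we take one closest to a fixed solution. If this profile violated a goal, a single flip would lead to an equally bad profile that is closer still. So the worst initial profile is itself a solution, and the failure probability is zero.

One correction to the statement is necessary. De Clercq et al. allow $\alpha\in\,]0,1]$, but their proof uses that shift probabilities are below 1, which can fail for $\alpha=1$. At that value, joint satisfiability does not imply convergence. We prove the entire statement for $\frac{k-1}{k}<\alpha<1$. For $\alpha=1$ we refute this one implication and prove the remaining claims.

Section 2 gives the definitions and Section 3 the proof. Section 4 shows that the range of $\alpha$ cannot be enlarged. Section 5 discusses related work and the origin of the ideas we use, and Section 6 concludes.

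## 2 PRELIMINARIES

The games and the algorithm are those of (De Clercq et al., 2014).

### 2.1 Boolean Games

**Definition 2.1 (Boolean game)**
*A BG is a tuple $G=(N,V,\pi,\Phi)$. Here $N=\{1,\ldots,n\}$ is the set of agents and $V$ is a finite set of propositional variables, partitioned into sets $\pi_1,\ldots,\pi_n$. Agent $i$ controls the variables in $\pi_i$, and its goal $\varphi_i\in\Phi$ is a propositional formula over $V$.*

A *strategy profile* is identified with the set $S\subseteq V$ of variables that it makes true. The utility $u_i(S)$ is 1 if $S\models\varphi_i$, in which case $i$ is *satisfied*, and 0 otherwise. We write $\triangle$ for symmetric difference. Flipping $p$ thus turns $S$ into $S\triangle\{p\}$, and $|S\triangle T|$ is the Hamming distance between $S$ and $T$.

A formula $\varphi$ *depends* on $p$ if $p$ occurs in every formula equivalent to $\varphi$. The set of these variables is $DV(\varphi)$, and $\varphi$ is *non-trivial* if $DV(\varphi)\neq\emptyset$. Flipping a variable outside $DV(\varphi)$ never changes the value of $\varphi$. Hence profiles that agree on $DV(\varphi)$ give $\varphi$ the same value.

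**Definition 2.2 (Neighbourhood)**
*The neighbourhood of agent $j$ is $Neigh(j)=\{i\in N: DV(\varphi_i)\cap\pi_j\neq\emptyset\}$. It may contain $j$ itself.*

**Definition 2.3 (Solution concepts)**
*A profile is a pure Nash equilibrium (PNE) if no agent can raise its utility by changing only its own variables. It is Pareto optimal if no other profile raises some utility without lowering another. It is winning if it satisfies every goal.*

A winning profile gives every agent the highest possible utility, so it is a Pareto optimal PNE.

### 2.2 Win-Stay Lose-probabilistic-Shift

WSLpS has parameters $k\in\{1,\ldots,n\}$ and $\alpha\in\,]0,1]$. Put $k'(j)=\min(k,|Neigh(j)|)$. In an iteration that starts from the profile $S$, every agent $j$ independently does the following.

1. It draws a uniformly random subset $rs$ of $Neigh(j)$ with $k'(j)$ elements, called its *sample*.
2. If the sample contains no unsatisfied agent, it leaves its variables unchanged.
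3. Otherwise it flips each of its variables independently with probability
$$\beta=\max\left(\alpha-\frac{|\{i\in rs: u_i(S)=1\}|}{k'(j)},\,0\right).$$

Every iteration applies this same rule to the current profile, with fresh randomness. We write $P(S,S')$ for the probability that an iteration turns $S$ into $S'$, and call $S$ *absorbing* if $P(S,S)=1$.

WSLpS *converges* if, from every initial profile, it reaches an absorbing profile with probability 1. As there are finitely many profiles, it is equivalent to require this for a uniformly random initial profile.

## 3 CONVERGENCE OF WSLpS IN BGs

Any variable on which a violated goal depends can be flipped on its own.

**Lemma 3.1**
*Let $\frac{k-1}{k}<\alpha<1$. If $S\not\models\varphi_i$ and $p\in DV(\varphi_i)$, then $P(S,S\triangle\{p\})>0$.*

*Proof.* Let $j$ control $p$. Then $i\in Neigh(j)$, so with positive probability the sample of $j$ contains $i$. Fix any samples of the agents for which this is the case. At most $k'(j)-1$ members of $j$'s sample are satisfied, so $p$ is flipped with probability at least
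$$\alpha-\frac{k'(j)-1}{k'(j)}\;\geq\;\alpha-\frac{k-1}{k}\;>\;0. \tag{1}$$
Every other variable in $V$ stays unchanged with probability at least $1-\alpha>0$. Given the samples, these events are independent, so they occur together with positive probability. □

**Proposition 3.2 (De Clercq et al., 2014)**
*Let $G$ be a BG with non-trivial goals and let $\frac{k-1}{k}<\alpha<1$. Then WSLpS converges on $G$ iff $G$ has a winning profile. If it converges, it ends in a Pareto optimal PNE.*

*Proof.* **Convergence $\Rightarrow$ a winning profile exists.**
By Lemma 3.1, a profile that violates a non-trivial goal is not absorbing. So every absorbing profile is winning, and hence a Pareto optimal PNE. This also proves the last claim.

**Convergence $\Leftarrow$ a winning profile exists.**
Let $T$ be winning, and let $h(S)$ be the probability that a run started in $S$ never visits a winning profile. Winning profiles are absorbing by step 2, so it suffices to show that $\max h=0$. Among the profiles that maximize $h$, choose $S$ with $|S\triangle T|$ minimal.

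Suppose that $S$ violates a goal $\varphi_i$. Since $T$ satisfies $\varphi_i$, the two profiles differ on some $p\in DV(\varphi_i)$. Then $S\triangle\{p\}$ is closer to $T$, so $h(S\triangle\{p\})<h(S)$ by the choice of $S$. Conditioning on the first iteration gives
$$h(S)=\sum_{S'\subseteq V}P(S,S')\,h(S')<h(S),$$
because $h(S')\le h(S)$ for all $S'$, and $S\triangle\{p\}$ has positive weight by Lemma 3.1. This is a contradiction. So $S$ is winning, and $\max h=h(S)=0$. □

The same proof applies if every agent $j$ with a non-empty neighbourhood has its own parameter $\alpha_j$, provided that $\frac{k'(j)-1}{k'(j)}<\alpha_j<1$. Indeed, Lemma 3.1 only needs the left-hand side of (1) to be positive and all flip probabilities to be below 1. De Clercq et al. (2014) study agent-dependent parameters experimentally.

## 4 THE RANGE OF THE PARAMETER

Consider first $\alpha=1$, with non-trivial goals. Inequality (1) still shows that a profile violating a goal is not absorbing. So convergence still implies that a winning profile exists and that WSLpS ends in a Pareto optimal PNE. The first game below shows that the converse fails. The second shows that the lower bound on $\alpha$ is needed as well.

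**Proposition 4.1**
*Let $k\geq1$, and let $\alpha=1$ or $0<\alpha\leq\frac{k-1}{k}$. There is a BG with at least $k$ agents, non-trivial goals and a winning profile in which WSLpS, from some initial profile, never visits a Pareto optimal profile.*

*Proof.* In both games $\pi_i=\{a_i\}$ and the profile $V$ is winning. Hence only winning profiles are Pareto optimal.

For $\alpha=1$, take $n=\max(k,2)$ and give every agent the goal $a_1\wedge\cdots\wedge a_n$. In a profile other than $V$ nobody is satisfied, so every variable is flipped with probability 1. The run from $\{a_1\}$ therefore alternates forever between $\{a_1\}$ and $V\setminus\{a_1\}$, neither of which is winning.

For $0<\alpha\leq\frac{k-1}{k}$, take $n=k$, $\varphi_1=a_1$ and $\varphi_i=a_1\vee a_i$ for $i\geq2$. In the profile $V\setminus\{a_1\}$ only agent 1 is unsatisfied. Every agent $i\geq2$ samples only itself and does not move. Agent 1 samples all $k$ agents and obtains $\beta=\max(\alpha-\frac{k-1}{k},0)=0$. So this profile is absorbing but not winning. □

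## 5 RELATED WORK

The closest work is (De Clercq et al., 2014). The result is theirs, and we retain three ingredients of their proof: the identification of absorbing and winning profiles, the use of a fixed winning profile as a target, and estimate (1). The difference lies in the implication from satisfiability to convergence. They repeatedly select an unsatisfied agent and move all agents with an unsatisfied sample member to their target strategies. They then verify that the agents selected earlier remain satisfied, bound the length of the sequence, and invoke the absorption theorem (Grinstead and Snell, 1997). In Section 3, one inequality at one profile does the work of all these steps, including that of the absorption theorem. The same authors later wrote a journal article on solving BGs (De Clercq et al., 2017). Our comparison and the correction at $\alpha=1$ refer only to the 2014 text.

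The tools that we combine are classical. That a violated constraint contains a variable whose flip reduces the Hamming distance to a fixed solution is the basis of the random walk algorithms for satisfiability of Papadimitriou (1991) and Schöning (1999). Lemma 3.1 shows that WSLpS can imitate any step of such a walk. Using inertia to let one agent move while the others stand still is standard in the theory of learning in games (Young, 2004). Examining a maximum of a function that equals its own one-step average is the maximum principle for discrete harmonic functions, see e.g. (Doyle and Snell, 1984). Our contribution is to combine these tools into a direct proof for WSLpS, and to determine the exact range of $\alpha$.

Similar convergence results are known for other win-stay rules. Duffy et al. (2013) show that their Communication-Free Learning algorithm almost surely solves every satisfiable finite constraint satisfaction problem. They deduce this from an explicit tail bound on the running time, which our argument does not provide. Yongacoglu et al. (2024) study finite games in which best-responding agents stay and the others randomize uniformly. They characterize almost sure convergence to a PNE by the existence of suitable paths, and pass from paths to convergence by a geometric estimate. Both update rules differ from WSLpS, and we use neither result.

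## 6 CONCLUSION

For BGs with non-trivial goals and $\frac{k-1}{k}<\alpha<1$, we derived the convergence criterion of De Clercq et al. directly from the update rule of WSLpS. Each bound on $\alpha$ has one role: the lower bound allows a chosen variable to flip, and the upper bound allows all other variables to stay. Two small families of games show that neither bound can be relaxed.
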